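# Privacy Constrained Information Processing When the Receiver Knows the Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the privacy game of Akyol, Langbort and Başar when the receiver, whose least squares estimate is made public, already knows the private variable. For every real source with finite variance, we first characterize the least leakage that the transmitter can induce. For a finite-valued secret, full disclosure is a most private policy exactly when the posterior of the secret has a log-concave version. We then find the rate-distortion-leakage region for randomized encoders that see the receiver's side information, in two cases: finite-valued side information, and a jointly Gaussian source whose secret is known to the receiver. The codes make the receiver's conditional mean equal a codeword exactly, with high probability. Finally, for the Gaussian source and an exactly observed estimate, we show that source-channel separation fails. Every noiseless link of positive rate permits finite leakage, but a binary-input Gaussian channel with fewer uses than source symbols does not, at any signal-to-noise ratio.

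## I. Introduction

This paper concerns communication with a receiver that knows the transmitter's secret and has no interest in keeping it. Take an insurer that knows a client's diagnosis $\theta$, obtains a report on her expenses $X$, and files its best estimate of $X$ in a public register. In the game of [1], an inspector reads this estimate and the receiver is oblivious to privacy. There, the receiver knows nothing beyond the message, so silence gives perfect privacy. Our client cannot rely on silence: the insurer would file $\mathbb E\{X|\theta\}$, which may identify $\theta$. What should she say so that the estimate reveals as little as possible? Can she still say it over a rate-limited link, or over a noisy channel?

Steering a receiver's conditional mean is a problem of Bayesian persuasion [2], and our first result builds on the convex order duality used there [3]. Strack and Yang [4] study signals that are themselves independent of a secret, whereas we constrain the response of a receiver that knows it. The estimates that can arise are those called calibrated within groups in the fairness literature [5]. Our first result therefore also determines how close, in mutual information, such a score can come to statistical parity.

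In information theory, Yamamoto [6] found the rate-distortion-equivocation region for a cooperative decoder. Later work hides side information from a second decoder [7], or hides the reconstruction itself [8]. The Gaussian games of [9], [10] protect the secret from an agent who sees the message. The closest coding result is due to Le Treust and Tomala [11]. For a best-responding decoder with side information and additive costs, they show that Wyner–Ziv coding followed by channel coding is optimal. Their proof controls the decoder's beliefs approximately. That does not suffice here, since an arbitrarily small deviation of the estimate can identify the entire private sequence.

To our knowledge, the present problem has not been studied. (A commented-out passage in the source file of [1] mentions receiver side information, but [1] contains no result on it.) Our contributions are the following.

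- We characterize the least leakage for every square integrable real source. For finite-valued secrets, we determine when full disclosure attains it.
- We find the rate-distortion-leakage region when the side information is finite-valued, or is the secret of a jointly Gaussian source. The encoder sees the side information and may randomize.
- For the Gaussian source, we show that the leakage of the exact estimate is infinite if a finite-rate encoder does not see the secret. It is also infinite over a binary-input Gaussian channel with fewer uses than source symbols.

## II. Preliminaries

### A. Notation

Logarithms are natural. We write $H$ for entropy or differential entropy, $I$ for mutual information, and $a_+=\max(a,0)$. The source $X$ is real with $\mathbb E X^2<\infty$. The secret $\theta$ takes values in a standard Borel space.

The *Gaussian source* is
$$X=\theta+N,\qquad \theta\sim\mathcal N(0,\sigma_\theta^2),\quad N\sim\mathcal N(0,1),$$
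with $\theta,N$ independent and $\sigma_\theta^2>0$. Every correlated, nonsingular Gaussian pair has this form after centering and scaling.

### B. Setting-1: Simple Equilibrium

Both agents know a variable $W$. **Except in Theorem 3(a), we take $W=\theta$.** The transmitter commits to a mapping $Y=g(X,\theta,W)$, which may use private randomness. The receiver minimizes mean squared error, so it responds with $\hat X=\mathbb E\{X|Y,W\}$. The inspector sees only $\hat X$.

**Problem 1.** Given $D\ge0$, find the least leakage $L(D)=\inf_g I(\theta;\hat X)$ subject to $\mathbb E(X-\hat X)^2\le D$.

Call a random variable $V$ *calibrated* if $\mathbb E\{X|V,W\}=V$. In that case $\mathbb E(X-V)^2=\mathbb EX^2-\mathbb EV^2$. The next lemma is the usual revelation argument [2].

**Lemma 1.** The estimates that the transmitter can induce are exactly the calibrated variables.

*Proof.* Every $\hat X$ is calibrated by the tower property. A calibrated $V$ is induced by sending $Y=V$. ∎

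### C. Setting-2: Compression

Let $(X_i,\theta_i,W_i)$ be i.i.d. A randomized encoder maps $(X^n,\theta^n,W^n)$ to a message $M$ in a finite set $\mathcal M$. There is no common randomness. The receiver publishes $\hat X^n=\mathbb E\{X^n|M,W^n\}$.

A finite triple $(R,D,L)$ is *achievable* if, for every $\delta>0$ and all large $n$, some encoder satisfies
$$\tfrac1n\log|\mathcal M|\le R+\delta,\qquad \tfrac1n\mathbb E\|X^n-\hat X^n\|^2\le D+\delta,\qquad \tfrac1nI(\theta^n;\hat X^n)\le L+\delta .$$

**Problem 2.** Find the set $\mathcal{RD}$ of achievable triples, which is closed by definition.

### D. Setting-3: Communication over Noisy Channel

The encoder maps $n$ samples $(X^n,\theta^n)$ of the Gaussian source to $U^m$, with $\mathbb E\|U^m\|^2\le mP_T$ and $P_T>0$. The receiver observes $Y^m=U^m+Z^m$, where the noise is independent and i.i.d. $\mathcal N(0,\sigma_Z^2)$ with $\sigma_Z^2>0$. It publishes $\hat X^n=\mathbb E\{X^n|Y^m,\theta^n\}$. The channel is *binary-input* if each $U_i$ must equal $\pm\sqrt{P_T}$.

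**Problem 3.** Determine whether the channel is as good as a noiseless link of the same capacity.

## III. Main Results

### A. Simple Equilibrium

We begin with the Gaussian source, for which the trade-off of [1] disappears.

**Lemma 2.** For the Gaussian source, a calibrated $V$ with $d=\mathbb E(X-V)^2$ satisfies $d\le1$ and
$$I(X;V|\theta)\ge\tfrac12\log\frac1d,\qquad I(\theta;V)\ge\tfrac12\log\Big(1+\frac{\sigma_\theta^2}{1-d}\Big).\tag{1}$$
For each $d\in(0,1)$, a single calibrated $V$ attains both bounds. For every $D$, the only optimal estimate in Problem 1 is $\hat X=X$.

*Proof.* The first bound is the Gaussian rate-distortion bound.

The variable $V-\theta=\mathbb E\{N|V,\theta\}$ is uncorrelated with $\theta$ and has variance $1-d$. Thus the best linear estimate of $\theta$ from $V$ has error $\sigma_\theta^2(1-d)/(\sigma_\theta^2+1-d)$. The maximum entropy property of the Gaussian gives the second bound.

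Equality holds in both bounds for
$$V=\theta+N',\qquad X=V+N'',\tag{2}$$
where $\theta$, $N'\sim\mathcal N(0,1-d)$ and $N''\sim\mathcal N(0,d)$ are independent. Finally, the second bound increases strictly in $d$ and equals $I(\theta;X)$ at $d=0$. ∎

For a general source, call a Borel function $u(t,x)$ *normalized* if $|u(t,x)|\le c(1+x^2)$ for some $c$, and $\mathbb E e^{u(\theta,x)}\le1$ for every $x$. Let $\mathcal U_\lambda$ be the set of normalized $u$ such that $u(t,x)-\lambda x^2$ is concave in $x$ for every $t$.

**Theorem 1.** For every source and every $D\ge0$, Problem 1 has an optimal encoder, and
$$L(D)=\sup_{\lambda\ge0}\ \sup_{u\in\mathcal U_\lambda}\big\{\mathbb E\,u(\theta,X)-\lambda D\big\}.\tag{3}$$
Without a distortion constraint, the same holds with $\lambda$ fixed at $0$.

*Remark 1.* Without concavity, the supremum of $\mathbb Eu(\theta,X)$ would be $I(\theta;X)$. The unavoidable leakage is thus the part of the information that log-concave predictors can use, in the spirit of [15].

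*Proof.* We use three known results.

- *Conditional Strassen theorem* [12, Thm. 1.4, Props. 2.3 and 2.6]. Suppose $X,V$ are integrable and $\mathbb E\{|V-b|\,|\theta\}\le\mathbb E\{|X-b|\,|\theta\}$ a.s. for each rational $b$. Then the laws of $(\theta,V)$ and $(\theta,X)$ have a coupling with common $\theta$ in which $V$ is calibrated.
- *Mazur–Orlicz theorem* [13]. If $\Pi$ is sublinear on a real vector space and $\mathcal K$ is a nonempty convex set, then some linear $\ell\le\Pi$ has $\inf_{\mathcal K}\ell=\inf_{\mathcal K}\Pi$.
- *Donsker–Varadhan formula* [14]. The relative entropy of $P$ with respect to $Q$ is the supremum of $\mathbb E_Pf-\log\mathbb E_Qe^f$ over $P$-integrable $f$. On a Polish space, bounded continuous $f$ suffice.

Let $L^*$ be the right side of (3). For a calibrated $V$ and $u\in\mathcal U_\lambda$, the Donsker–Varadhan formula and conditional Jensen inequality give
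$$I(\theta;V)\ge\mathbb Eu(\theta,V)\ge\mathbb Eu(\theta,X)-\lambda(\mathbb EX^2-\mathbb EV^2).$$
Hence $L(D)\ge L^*$. If $L^*=\infty$, then $V=X$ is optimal and we are done. Assume $L^*<\infty$.

By a Borel embedding, take $\theta\in[0,1]$. Let $\mathcal C$ be the space of continuous functions on $[0,1]\times\mathbb R$ bounded in absolute value by a multiple of $1+x^2$. Define
$$\Pi(f)=\inf\{\mathbb E\varphi(\theta,X):\ \varphi\in\mathcal C,\ \varphi\ge f,\ \varphi\text{ convex in }x\},$$
$$\mathcal K=\{\lambda(x^2-\mathbb EX^2+D)-u:\ \lambda\ge0,\ u\in\mathcal C\text{ normalized}\}.$$
The functional $\Pi$ is finite and sublinear, and $\mathcal K$ is convex by Hölder's inequality.

Suppose $\varphi\in\mathcal C$ is convex in $x$ and dominates the element of $\mathcal K$ given by $(\lambda,u)$. Then $u'=\lambda(x^2-\mathbb EX^2+D)-\varphi$ is at most $u$, so $u'\in\mathcal U_\lambda$. Therefore $-\mathbb E\varphi(\theta,X)=\mathbb Eu'(\theta,X)-\lambda D\le L^*$. This shows $\Pi\ge-L^*$ on $\mathcal K$, so there is a linear $\ell\le\Pi$ with $\ell\ge-L^*$ on $\mathcal K$.

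Since $f\le0$ implies $\Pi(f)\le0$, the functional $\ell$ is positive. On compactly supported functions it is thus integration against a measure $\nu$. Take continuous compactly supported cutoffs $0\le\chi_k(x)\uparrow1$, equal to $1$ on $|x|\le2k$. For $f\in\mathcal C$ with $0\le f\le c(1+x^2)$ and $k\ge1$,
$$0\le\ell\big(f(1-\chi_k)\big)\le8c\,\mathbb E(|X|-k)_+^2\to0 .$$
Hence $\ell(f)=\int f\,d\nu$ on all of $\mathcal C$.

Applying $\ell\le\Pi$ to $\pm a(t)$ shows that the first marginal of $\nu$ is the law of $\theta$. Applying it to $a(t)|x-b|$, for continuous $a\ge0$, verifies Strassen's condition. So $\nu$ is the law of $(\theta,V)$ for a calibrated $V$, and
$$\lambda\big(D-\mathbb E(X-V)^2\big)-\mathbb Eu(\theta,V)\ge-L^*\tag{4}$$
for all $\lambda\ge0$ and all normalized $u\in\mathcal C$.

Taking $u=0$ and $\lambda\to\infty$ gives $\mathbb E(X-V)^2\le D$. Next take $\lambda=0$ and $u(t,x)=f(t,x)-\log\mathbb Ee^{f(\theta,x)}$, with $f$ bounded and continuous. By Jensen's inequality and (4),
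$$\mathbb Ef(\theta,V)-\log\int e^f\,d(P_\theta\times P_V)\le L^*.$$
Thus $I(\theta;V)\le L^*$. Keeping $\lambda=0$ throughout proves the last assertion. ∎

Now let $\theta$ be finite-valued. A *log-concave predictor* is a family of log-concave functions $q_t:\mathbb R\to[0,1]$ with $\sum_tq_t\le1$ everywhere.

**Theorem 2.** For finite-valued $\theta$ and no distortion constraint,
$$\max_g H(\theta|\hat X)=\inf_q\ \mathbb E\{-\log q_\theta(X)\},\tag{5}$$
where $q$ ranges over log-concave predictors. Full disclosure attains the maximum if and only if some log-concave predictor satisfies $q_t(X)=\mathbb P(\theta=t|X)$ a.s. for all $t$.

*Remark 2.* Full disclosure is therefore optimal in every linear logistic model of $\theta$ given $X$. In other models, randomization can be indispensable, in contrast with the noise-free Gaussian equilibrium of [1].

Let $X=\theta+N$, with $\theta=\pm1$ and $N=\pm4$ independent and uniform. A deterministic encoder gives $\theta\hat X\in\{-3,1,5\}$, which leaks the whole bit. Instead, send $V=-3\theta$ with probability $2/3$ when $X=-3\theta$, and send $V=3\theta$ otherwise. This $V$ is calibrated and has $H(\theta|V)=\log3-\frac23\log2$, so it leaks about $0.082$ bit. The predictor
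$$q_{1}(x)=q_{-1}(-x)=\tfrac{\sqrt2}{3}\,2^{x/6}\,\mathbf 1\{-3\le x\le5\}$$
gives the same value in (5), which proves optimality.

*Proof.* For a calibrated $V$, the Gibbs and Jensen inequalities give
$$H(\theta|V)\le\mathbb E\{-\log q_\theta(V)\}\le\mathbb E\{-\log q_\theta(X)\}.$$
Theorem 1, with $q_t=\mathbb P(\theta=t)e^{u(t,\cdot)}$, gives the reverse inequality in (5). The "if" statement follows.

Conversely, suppose the infimum is $H(\theta|X)$, and take a minimizing sequence $q^{(k)}$. Assign its missing mass to a dummy symbol. Pinsker's inequality shows that $q_t^{(k)}(X)\to\mathbb P(\theta=t|X)$ in $L^1$, hence a.s. along a subsequence. Along that subsequence, $q_t=\liminf_k q_t^{(k)}$ is a log-concave predictor with the required property. ∎

### B. Problem-2

An ordinary code brings the conditional mean close to a codeword. We will make the two equal by discarding a small part of each cell. The next lemma bounds the discarded mass independently of the dimension. It combines the hinge loss duality for balanced subsets (see [16]) with a Marcinkiewicz–Zygmund type estimate.

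**Lemma 3.** Let $\xi=(\xi_1,\dots,\xi_n)$ have independent, centered, square integrable coordinates with $(\mathbb E\xi_i^2)^{1/2}\le K\,\mathbb E|\xi_i|$, where $K\ge1$. Let $\omega\in[0,1]$ be a random variable on the same space with $\mathbb E\omega=1-\epsilon$. Then there is a random variable $\tilde\omega$ such that
$$0\le\tilde\omega\le\omega,\qquad \mathbb E\{\tilde\omega\xi\}=0,\qquad \mathbb E\tilde\omega\ge1-8K\sqrt\epsilon .$$

*Proof.* We may assume $8K\sqrt\epsilon<1$. The set $\{0\le\tilde\omega\le\omega\}$ is convex and weakly compact in $L^2$. The minimax theorem on this set gives
$$\max\{\mathbb E\tilde\omega:\ \mathbb E\{\tilde\omega\xi\}=0\}=\inf_{a\in\mathbb R^n}\mathbb E\{\omega(1-a\cdot\xi)_+\}.$$

Fix $a$, put $T=a\cdot\xi$, and let $e_i$ be independent uniform signs. Symmetrization, Jensen's inequality and Khintchine's inequality yield
$$2\mathbb E|T|\ge\mathbb E\Big|\sum_i e_ia_i|\xi_i|\Big|\ge\mathbb E\Big|\sum_i e_ia_i\mathbb E|\xi_i|\Big|\ge\frac{\|T\|_2}{\sqrt3K}.$$
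Let $\mu=\mathbb E(1-T)_+$. Since $T$ is centered, $\mu\ge\max(1,\mathbb E|T|/2)$. Hence $\|(1-T)_+\|_2\le1+4\sqrt3K\mu\le8K\mu$. As $\|1-\omega\|_2\le\sqrt\epsilon$, the Cauchy–Schwarz inequality gives
$$\mathbb E\{\omega(1-T)_+\}\ge\mu(1-8K\sqrt\epsilon)\ge1-8K\sqrt\epsilon.\qquad∎$$

**Theorem 3.**

(a) Let $W$ be finite-valued, with any joint law of $(X,\theta,W)$ such that $\mathbb EX^2<\infty$. Then $\mathcal{RD}$ is the closure of the set of triples satisfying
$$R\ge I(X,\theta;V|W),\qquad D\ge\mathbb E(X-V)^2,\qquad L\ge I(\theta;V)\tag{6}$$
for some calibrated $V$.

(b) For the Gaussian source with $W=\theta$, the set $\mathcal{RD}$ consists of the triples with $R>0$ and
$$D\ge e^{-2R},\qquad L\ge\tfrac12\log\Big(1+\frac{\sigma_\theta^2}{1-e^{-2R}}\Big).\tag{7}$$

*Remark 3.* Constant $W$ in (a) recovers the squared error case of the region in [6], on which [1] relies. In that setting, compression provides privacy. In (7) it has the opposite effect: the least leakage increases as the rate falls, and diverges as $R\to0$.

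*Proof.* **Converse.** Each $\hat X_i$ is calibrated for $(X_i,W_i)$. Independence of the source letters and the chain rule give
$$\log|\mathcal M|\ge I(X^n,\theta^n;\hat X^n|W^n)\ge\sum_iI(X_i,\theta_i;\hat X_i|W_i),$$
$$I(\theta^n;\hat X^n)\ge\sum_iI(\theta_i;\hat X_i).$$
Let $V$ be the estimate at an independent uniform index. It is calibrated for the source letter at that index, and convexity of mutual information in the channel gives (6). In case (b), Lemma 2 then gives (7).

**Achievability.** In (a), fix a calibrated $V$ for which the quantities in (6) are finite. In (b), use (2) with $d=e^{-2R}$.

*Step 1: A reduction in case (a).* We may assume that, for some $K\ge1$,
$$\mathbb E\{(X-V)^2|V,W\}^{1/2}\le K\,\mathbb E\{|X-V|\,|V,W\}\quad\text{a.s.}\tag{8}$$
To see this, let $B$ indicate the failure of (8). Then $\mathbb P(B=1)\to0$ as $K\to\infty$. On $\{B=1\}$, replace $V$ by $\mathbb E\{X|B=1,W\}$.

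The new variable is calibrated. It is a function of $(V,W)$, so the rate in (6) does not increase. The distortion increases by at most $\mathbb E\{X^2B\}$. The leakage increases by at most $H(B)+\mathbb P(B=1)\log|\mathcal W|$, where $\mathcal W$ is the alphabet of $W$. Both increments vanish as $K\to\infty$. The replacement creates only finitely many new conditional laws, each of finite variance. Hence the new variable satisfies (8) with a larger constant.

*Step 2: Covering.* We use a truncated likelihood encoder (cf. [17]). Write $S=(X,\theta,W)$, with block values $s=(x,t,w)$, and put
$$I_0=I(W;V),\quad R_0=I(X,\theta;V|W),\quad L_0=I(\theta;V),\quad d=\mathbb E(X-V)^2 .$$
Under the i.i.d. law of $(S^n,V^n)$, define
$$\alpha=\frac{dP_{W^n|V^n}}{dP_{W^n}},\qquad\beta=\frac{dP_{S^n|V^n}}{dP_{S^n}},\qquad\eta=\frac{dP_{\theta^n|V^n}}{dP_{\theta^n}} .$$
Fix $\delta>0$. Let $A$ be the set of pairs $(s,v)$ with
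$$\alpha\ge e^{n(I_0-\delta)},\quad\beta\le e^{n(I_0+R_0+\delta)},\quad\eta\le e^{n(L_0+\delta)},\quad\|x-v\|^2\le n(d+\delta).$$
By the law of large numbers, $\pi_n=\mathbb P(A^c)\to0$. In case (b), Chebyshev's inequality gives $\pi_n=O(1/n)$.

Draw $N_c=\lceil e^{n(I_0+R_0+2\delta)}\rceil$ codewords $v_j$ independently from $P_{V^n}$. Set
$$G(s)=\frac1{N_c}\sum_j(\beta\mathbf 1_A)(s,v_j),\qquad\mathcal L(w)=\{j:\alpha(w,v_j)\ge e^{n(I_0-\delta)}\},$$
$$\omega_j(s)=\frac{\mathbf 1_A(s,v_j)\,\mathbf 1\{|\mathcal L(w)|\le e^{n(R_0+4\delta)}\}}{\max(1,G(s))}.$$
The encoder selects $J=j$ with probability $\beta(s,v_j)\omega_j(s)/N_c$. With the remaining probability it declares failure.

Over the choice of codebook, $G(s)$ has mean $\mathbb P(A|S^n=s)\le1$ and variance at most $e^{-n\delta}$. Hence $\mathbb E\min(1,G(S^n))\ge1-\pi_n-e^{-n\delta/2}$. Also, $\alpha(w,v_j)$ has mean one, so $\mathbb E|\mathcal L(w)|\le2e^{n(R_0+3\delta)}$. The list is therefore too long with probability at most $2e^{-n\delta}$.

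Fix a codebook whose failure probability is $\epsilon_n\le\pi_n+3e^{-n\delta/2}$, avoiding the null set of codewords at which the conditional identities above fail. Then
$$\mathbb P(J=j,\,S^n\in ds)=\frac1{N_c}\,\omega_j(s)\,P_{S^n|V^n=v_j}(ds).\tag{9}$$
Let $Q$ be the probability law obtained by deleting $\omega_j$ from (9). Thus $\mathbb E_Q\,\omega_J=1-\epsilon_n$.

*Step 3: Exact centering.* Under $Q$, given $J=j$ and $W^n=w$, the coordinates of $X^n-v_j$ are independent and centered.

In case (a), apply Lemma 3 to each of the finitely many pairs $(j,w)$, using (8). This gives weights $\tilde\omega_j\le\omega_j$. By Jensen's inequality, $\mathbb E_Q\tilde\omega_J\ge1-8K\sqrt{\epsilon_n}$.

In case (b), the conditional law of $X^n$ is $\mathcal N(v_j,dI_n)$, which is symmetric about $v_j$. We take
$$\tilde\omega_j(x,t)=\Big(1-\frac1n\Big)\min\{\omega_j(x,t),\,\omega_j(2v_j-x,t)\}.$$
Then $\mathbb E_Q\tilde\omega_J\ge1-2\epsilon_n-1/n$.

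In both cases,
$$\mathbb E_Q\{\tilde\omega_J\,(X^n-v_J)\,|\,J,W^n\}=0.\tag{10}$$
Run the encoder with $\tilde\omega_j$ in place of $\omega_j$. On success, it sends the position of $J$ in $\mathcal L(W^n)$. The receiver then knows precisely $(J,W^n)$, and (9) and (10) give $\hat X^n=v_J$ exactly.

*Step 4: Failures.* Let $F$ be the failure event and $\gamma_n=\mathbb P(F)\to0$. We encode failures with at most $n+1$ extra messages, so that
$$\gamma_nH(\hat X^n|F)=o(n).\tag{11}$$
In case (a), one message suffices, because the estimate then takes at most $|\mathcal W|^n$ values on $F$.

In case (b), a single failure message could reveal $\theta^n$ and make the leakage infinite. We force the estimate onto a lattice instead. Here $1/n\le\gamma_n=O(1/n)$. Given $\theta^n=t$, let $f$ be the sub-probability density of $X^n$ on $F$, with mass $\gamma\le1$ and centroid $b$. The factor $1-1/n$ in Step 3 ensures that $f(x)\ge\phi(x-t)/n$, where $\phi$ is the standard Gaussian density on $\mathbb R^n$.

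Let $\Delta=1/(2n^2)$. Using a fixed triangulation of the cubes of $\Delta\mathbb Z^n$, write $b$ measurably as a convex combination $\sum_{k=0}^nc_kz_k$ of lattice points with $\|z_k-b\|_\infty\le\Delta$. Put
$$\psi_k(x)=\sqrt{\pi/2}\,\sum_i(z_k-b)_i\operatorname{sgn}(x_i-t_i),\qquad f_k(x)=c_k\big[f(x)+\gamma\,\psi_k(x)\phi(x-t)\big].$$
Since $|\psi_k|\le1/n$ and $\sum_kc_k\psi_k=0$, the $f_k$ are nonnegative and sum to $f$. Moreover,
$$\int\psi_k(x)\phi(x-t)\,dx=0,\qquad\int x\,\psi_k(x)\phi(x-t)\,dx=z_k-b .$$
So $f_k$ has centroid $z_k$ whenever $c_k>0$.

On failure, send extra message $k$ with probability $f_k(x)/f(x)$. Then $\hat X^n\in\Delta\mathbb Z^n$ on $F$, and $\mathbb E\{\|\hat X^n\|^2|F\}\le n^2(1+\sigma_\theta^2)$. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Applying this to each coordinate of $\hat X^n/\Delta$ gives $H(\hat X^n|F)=O(n\log n)$, which proves (11).

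*Step 5: Performance.* The code has at most $e^{n(R_0+4\delta)}+n+1$ messages.

On $F^c$, the squared error is at most $n(d+\delta)$. The receiver knows whether $F$ occurred, so $F$ contributes at most $\mathbb E\{\|X^n\|^2\mathbf 1_F\}$. This is $o(n)$ by uniform integrability of $\|X^n\|^2/n$.

By (9) and the bound on $\eta$, the law of $(\theta^n,J)$ given $F^c$ has density at most $e^{n(L_0+\delta)}/(1-\gamma_n)$ with respect to the product of $P_{\theta^n}$ and the uniform law. Mutual information is at most the relative entropy with respect to any product law. Hence
$$I(\theta^n;\hat X^n)\le\log2+\gamma_nH(\hat X^n|F)+I(\theta^n;J|F^c)\le n(L_0+\delta)+o(n).$$
Since $\delta$ is arbitrary, the proof is complete. ∎

For the Gaussian source, the distortion $e^{-2R}$ is achievable even if the encoder does not see $\theta^n$ [18]. The leakage in (7) is not.

**Theorem 4.** For the Gaussian source, suppose a finite-valued $M$ is generated from $X^n$ and private randomness alone. Then $\hat X^n$ determines a list of at most $|\mathcal M|$ points that a.s. contains $\theta^n$, and $I(\theta^n;\hat X^n)=\infty$.

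*Proof.* For each message $j$ of positive probability, let
$$\Lambda_j(t)=\log\int\mathbb P(M=j|X^n=x)\,e^{t\cdot x-\|x\|^2/2}\,dx .$$
Bayes' rule gives $\hat X^n=\nabla\Lambda_M(\theta^n)$. The Hessian of $\Lambda_j$ is the covariance of a law with a density, so it is positive definite. Thus $\nabla\Lambda_j$ is injective, and each message leaves at most one candidate for $\theta^n$. Finally,
$$\infty=I(\theta^n;\hat X^n,M)\le I(\theta^n;\hat X^n)+\log|\mathcal M|.\qquad∎$$

### C. Problem-3

We turn to the noisy channel. Let $C=\frac12\log(1+P_T/\sigma_Z^2)$.

**Theorem 5.** Consider the Gaussian source with $W=\theta$.

(a) Under the average power constraint, the per-symbol distortion and leakage satisfy (7) with $R=mC/n$. If $m=n$, the encoder $U_i=\sqrt{P_T}(X_i-\theta_i)$ attains both bounds.

(b) Over the binary-input channel, some encoder has $I(\theta^n;\hat X^n)<\infty$ if and only if $m\ge n$.

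*Remark 4.* With $m=\lfloor\kappa n\rfloor$ and $0<\kappa<1$, the binary-input channel has positive capacity per source symbol. By Theorem 3(b), a noiseless link of that rate permits finite leakage. Thus separation, which holds for the additive costs of [11], fails here. Theorems 4 and 5(b) use the fact that the inspector sees the exact estimate, as it does in [1]. They make no claim about rounded estimates.

*Proof.* (a) We have $I(X^n;Y^m|\theta^n)\le I(U^m;Y^m)\le mC$. The converse of Theorem 3 therefore applies with $mC$ in place of $\log|\mathcal M|$. As in classical uncoded transmission [19], the stated encoder realizes (2) with $d=e^{-2C}$.

(b) Let $m<n$ and fix any encoder. For $u\in\{\pm1\}^m$, define
$$p_t(u)=\mathbb P(U^m=\sqrt{P_T}\,u\,|\,\theta^n=t),\qquad a_t(u)=\mathbb E\big\{X^n\mathbf 1\{U^m=\sqrt{P_T}\,u\}\,\big|\,\theta^n=t\big\}.$$
Put $z_i=\exp(\sqrt{P_T}\,Y_i/\sigma_Z^2)$ and $z^u=\prod_iz_i^{u_i}$. All inputs have the same energy. Hence, given $\theta^n=t$,
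$$\hat X^n=\Psi_t(z):=\frac{\sum_ua_t(u)z^u}{\sum_up_t(u)z^u}.$$
The output $Y^m=0$ is uninformative, so
$$\Psi_t(1,\dots,1)=\mathbb E\{X^n|\theta^n=t\}=t.\tag{12}$$

The $n$ coordinates of $\Psi_t$ are rational functions of $m<n$ variables, so they are algebraically dependent. Choose a nonzero real polynomial $\Phi_t$ with $\Phi_t\circ\Psi_t\equiv0$, and let $\mathcal V_t$ be its zero set. Then
$$\mathbb P(\hat X^n\in\mathcal V_t\,|\,\theta^n=t)=1 .$$

Now take any $t'\notin\mathcal V_t$. By (12), the rational function $\Phi_t\circ\Psi_{t'}$ is nonzero at $(1,\dots,1)$, and hence almost everywhere. Since $z$ has a density given $\theta^n=t'$,
$$\mathbb P(\hat X^n\in\mathcal V_t\,|\,\theta^n=t')=0 .$$
The set $\mathcal V_t$ is Lebesgue null and $\theta^n$ has a density, so $\mathbb P(\hat X^n\in\mathcal V_t)=0$. For every $t$, the conditional law of $\hat X^n$ is therefore singular with respect to its marginal law. Hence $I(\theta^n;\hat X^n)=\infty$.

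If $m\ge n$, send $U_i=\sqrt{P_T}\operatorname{sgn}(X_i-\theta_i)$ for $i\le n$, and constant inputs afterwards. Then
$$\hat X_i=\theta_i+\zeta_i,\qquad\zeta_i=\sqrt{2/\pi}\,\tanh\big(\sqrt{P_T}\,Y_i/\sigma_Z^2\big),$$
with $\zeta_i$ independent of $\theta_i$. The logarithm of the derivative of $\tanh$ grows at most linearly in absolute value, so $H(\zeta_i)$ is finite. The leakage per symbol is $H(\theta_i+\zeta_i)-H(\zeta_i)<\infty$. ∎

## IV. Conclusion

We have studied the privacy game of [1] with a receiver that already knows the secret. The least leakage is given by a variational formula over semiconcave functions. For the Gaussian source, the most private policy is to disclose everything, and compression increases the leakage. Codes with exact centroids attain the single-letter bounds for finite-valued side information and for the Gaussian source. In the Gaussian case, neither the Wyner–Ziv no-loss property nor source-channel separation extends to the leakage of the exact estimate.

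We have not determined the region for general continuous side information. The least leakage over the average power constrained channel with $m\ne n$ also remains open.
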